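# How Much of the Demand Curve Must a Seller Know? A Classification of Regret in Feature-based Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Wang (2021) showed that feature-based pricing has $O(d\log T)$ regret when the noise distribution is known, while a single unknown variance forces $\Omega(\sqrt T)$. We determine what happens when the seller holds an *arbitrary* set of regular candidates for the part of the demand curve where optimal prices lie. If the set is finite up to translation, the regret is $O(d\log T)$. If it is infinite, the regret is $\Omega(\sqrt T)$ for infinitely many $T$, so no intermediate rate exists. For $T^{1/5}\le d\le\sqrt T$, the regret exponent of every infinite set is exactly $(2+\rho)/(4+\rho)$, where $\rho$ is the exponent of its metric entropy. Adversarial features cost only an additive $d\log T$. For $\beta$-smooth noise this gives the exact order $d\log(2T/d)+T^{(2\beta-1)/(4\beta-3)}$, where the best previous bound has a $\sqrt{dT}$ term. Our algorithms price at the intersection of a learned demand curve and a separately learned *supply curve*.

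**Keywords:** dynamic pricing, adversarial features, minimax regret, metric entropy, gap theorem.

## 1 Introduction

A posted price teaches the seller one bit, so her losses depend heavily on what she knew beforehand. Kleinberg and Leighton (2003) called this the value of knowing a demand curve. We study it in the following model.

> **Feature-based dynamic pricing.** In round $t=1,\dots,T$:
> 1. The seller sees a feature vector $x_t\in\mathbb R^d$, which may depend on the past.
> 2. She posts a price $v_t\ge0$.
> 3. The customer's valuation is $x_t^\top\theta^*+N_t$, where $N_t$ is a fresh draw from a law with CDF $F$ and density $f$.
> 4. The seller observes $y_t=\mathbb 1(v_t\le x_t^\top\theta^*+N_t)$ and earns $v_ty_t$.

Xu and Wang (2021) obtained $O(d\log T)$ regret for a known, strictly log-concave $F$. They also proved an $\Omega(\sqrt T)$ bound for Gaussian noise of unknown variance. These two results raise three questions. Is exact knowledge necessary for logarithmic regret? Can partial knowledge buy a rate between $\log T$ and $\sqrt T$? Does ignorance of $F$ make $\theta^*$ more expensive to learn?

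We answer them through the function
$$s(q)=\frac{q}{f(F^{-1}(1-q))}.$$
Whatever the features are, an optimal price $v$ and its sale probability $q$ satisfy $v=s(q)$. We therefore call $s$ the *supply curve*. Let $Q$ be the interval in which optimal sale probabilities lie. The restriction of $s$ to $Q$ determines the corresponding part of $F$ up to translation.

We describe the seller's knowledge by an arbitrary set $\mathcal S$ of candidate supply curves on $Q$. Outside $Q$, the noise is unknown. Let $H(\varepsilon)$ be the sup-norm metric entropy of $\mathcal S$, and put
$$V_T(\mathcal S)=\inf_{\varepsilon>0}\Big\{T\varepsilon^2+\frac{1+H(\varepsilon)}{\varepsilon^2}\Big\}.$$

**Summary of Results.** Under the regularity assumptions of Section 3, we prove the following.

1. **The two unknowns have additive costs.** Every $\mathcal S$ admits regret $O(d\log(2T/d)+V_T(\mathcal S))$ against adaptive features (Theorem 2). For nonlinear valuations, the first term becomes the usual regression rate (Theorem 15).
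2. **Regret is logarithmic if and only if $\mathcal S$ is finite.** Every infinite class has regret $\Omega(\sqrt T)$ infinitely often, already for $d=1$ (Theorem 12).
3. **Entropy determines the rate.** In moderate dimension, our upper bound has the right exponent for every infinite class. For every convex class it is tight within one logarithm (Theorem 12). For Hölder classes it is tight up to constants for all $d\le T$ (Corollary 14).
4. **A policy can beat $\sqrt T$ on only countably many curves.** Conversely, every countable set of curves admits one policy with nearly logarithmic regret on each of them (Theorem 13).

## 2 Related Works

| Knowledge of the noise | Earlier bound | This paper |
|---|---|---|
| Finitely many candidates | $O(d\log T)$ for one candidate (Xu and Wang, 2021) | $O(d\log T)$ |
| Unknown scale | $O(\sqrt{dT\log T})$ (Xu and Wang, 2024) | $O(d\log T+\sqrt{T\log T})$ |
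| $\beta$-Hölder CDF | $\tilde O(\sqrt{dT}+T^{\frac{2\beta-1}{4\beta-3}})$ (Fan et al., 2026) | $\Theta(d\log\frac{2T}d+T^{\frac{2\beta-1}{4\beta-3}})$ |
| Any infinite class | None | $\Omega(\sqrt T)$ infinitely often, and the exact exponent in moderate dimension |

**Feature-based Dynamic Pricing.** Javanmard and Nazerzadeh (2019) treated known and parametric noise with stochastic features. Without shape constraints on the noise, the rate is $T^{2/3}$ (Xu and Wang, 2022; Tullii et al., 2024). With curved revenue, Wang and Chen (2025) obtained $T^{3/5}$.

The closest work is Fan et al. (2026). They found the exponent $(2\beta-1)/(4\beta-3)$ and proved it optimal for fixed $d$. They assume quadratic growth of the revenue. We instead assume an increasing virtual valuation, as Chai et al. (2026) do, on a known range of sale probabilities. For demand that is linear in the price, related separations between the costs of features and of price sensitivity appear in Bu et al. (2022) and Chai et al. (2024).

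**Lower Bounds.** Kleinberg and Leighton (2003), Broder and Rusmevichientong (2012), and Xu and Wang (2021) construct particular demand curves that cross at an uninformative price. We find such configurations inside every infinite class and arrange them in a tree in the manner of Littlestone (1988). Passing between local and global entropy follows Yang and Barron (1999). Theorem 13 is an analogue of Le Cam's (1953) theorem on superefficiency, with countable sets in place of null sets.

**Algorithmic Tools.** The locus of optimal price–quantity pairs under demand shifts is the supply function of Klemperer and Meyer (1989). Our demand learner is quantile regression (Koenker and Bassett, 1978) with Online Newton updates (Hazan et al., 2007) and feature-dependent projections (Luo et al., 2016). Our supply learner applies the Prod update (Cesa-Bianchi et al., 2007) to one-point gradient estimates (Flaxman et al., 2005). Xu and Wang (2024) use the same kind of price perturbation.

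## 3 Problem Setup

**Symbols and Notations.** Fix $Q=[a,b]$ with $0<a<b<1$, and fix $L\ge1$. Both are known to the seller. Put $\ell=a/L$. Positive constants $c,C$, and those hidden in $O(\cdot)$ in the proofs, depend only on $a,b,L$ unless we say otherwise. We take $1\le d\le T$. Distances between curves are in the sup norm on $Q$.

The demand in round $t$ is $D_t(v)=1-F(v-x_t^\top\theta^*)$, and the expected revenue is $g_t(v)=vD_t(v)$. We write $\mathbb E_t$ for expectation given the past and $x_t$.

**Summary of Assumptions.**

**Assumption 1 (Regular noise).** The density $f$ is $L$-Lipschitz on $\mathbb R$. On $\{\omega:1-F(\omega)\in Q\}$ we have $f\ge1/L$, and the virtual valuation $\omega-(1-F(\omega))/f(\omega)$ has derivative at least $1/L$ almost everywhere.

**Assumption 2 (Bounded market).** We have $\|x_t\|_2\le1$ and $\|\theta^*\|_\infty\le3L$. In every round, $g_t$ has a maximizer $v_t^*$ with $D_t(v_t^*)\in Q$.

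Log-concavity of $1-F$ gives the virtual valuation slope at least one. After rescaling the features, the setting of Xu and Wang (2021) therefore satisfies both assumptions for suitable $Q$ and $L$. The location of $F$ need not be known.

**Definitions of Key Quantities.** A *class* $\mathcal S$ is any nonempty set of supply curves of regular laws, restricted to $Q$. Its minimax regret is
$$R_T(d,\mathcal S)=\inf_{\text{policies}}\ \sup\ \mathbb E\sum_{t=1}^T\big(g_t(v_t^*)-g_t(v_t)\big).$$
The supremum is over markets satisfying Assumptions 1 and 2 whose supply curve lies in $\mathcal S$.

Let $H(\varepsilon)$ be the logarithm of the least number of closed $\varepsilon$-balls, centered in $\mathcal S$, that cover $\mathcal S$. Let $h(\varepsilon)$ be the logarithm of the largest size of a subset of $\mathcal S$ that lies in one such ball and has pairwise distances at least $\varepsilon/2$. A maximal separated set is a cover, so
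$$H(\varepsilon/2)\le H(\varepsilon)+h(\varepsilon).\tag{1}$$

For $q\in Q$, let $P_t(q)$ be the price with sale probability $q$. Since $P_t'(q)=-s(q)/q$,
$$P_t(q)=x_t^\top\theta^*+m+\Psi_s(q),\qquad \Psi_s(q)=-\int_a^q\frac{s(z)}z\,dz,\qquad m=F^{-1}(1-a).\tag{2}$$

**Lemma 1 (Basic properties).**

(a) We have $f^2\le2L\min(F,1-F)$ and $f\le L$. On $Q$, the curve $s$ is $C$-Lipschitz, $\ell\le s\le L$, and $1/L\le q/s(q)\le L$.

(b) The difference $P_t(q)-v_t^*$ lies between $(P_t(q)-s(q))/C$ and $L(P_t(q)-s(q))$. Moreover $P_t(a)\ge s(a)$, $P_t(b)\le s(b)$, $|P_t|\le2L$, and $|m|\le C\sqrt d$.

(c) The derivative $g_t'$ is $C$-Lipschitz on $[-2L,2L]$, and $g_t'(P_t(q))=\frac q{s(q)}(s(q)-P_t(q))$. Every price loses at most $L$. A price $v\in[0,2L]$ loses at most $C(v-v_t^*)^2$.

(d) For $v\in[0,2L]$ and $q\in Q$, we have $(q-D_t(v))(v-P_t(q))\ge c(v-P_t(q))^2$.

The proof is in Appendix A.1. We also use the theorem of Kolmogorov and Tikhomirov (1959) that a bounded subset of the Hölder space $C^\alpha([0,1]^k)$ has sup-norm entropy at most a constant times $\varepsilon^{-k/\alpha}$. Here $C^1$ denotes the Lipschitz functions. By Lemma 1(a), every class satisfies
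$$H(\varepsilon)\le C/\varepsilon,\qquad 2\sqrt T\le V_T(\mathcal S)\le CT^{3/5}.\tag{3}$$

## 4 Algorithms

The inverse demand $P_t$ depends on all $d$ coordinates of $\theta^*$, but ordinary sales are enough to learn it. Learning $s$ requires costly price experiments, but $s$ does not depend on $\theta^*$. We therefore learn the two curves separately. Both algorithms use the following two steps.

**Clearing step.** The inputs are continuous functions $\hat P,\hat s$ on $Q$ with $\hat P(a)\ge\ell$, $\hat P(b)\le L$, and $\ell\le\hat s\le L$. If they meet, let $q$ be the first meeting point. Otherwise, take $q=a$ if $\hat P<\hat s$ throughout, and $q=b$ if $\hat P>\hat s$ throughout. Return
$$q,\qquad p=\hat P(q),\qquad\kappa=p-\hat s(q).$$
In each case $p\in[\ell,L]$.

**Newton step.** We use a feature map $\phi_t(q)$ and a closed convex set
$$\mathcal K_t\subseteq\{w:\ \phi_t(a)^\top w\ge\ell,\ \ \phi_t(b)^\top w\le L\}.\tag{4}$$
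Start from $A_0=I$ and $\tilde w_1=0$. After seeing $x_t$, let $w_t$ be the projection of $\tilde w_t$ onto $\mathcal K_t$ in the norm $\|\cdot\|_{A_{t-1}}$. Set $\hat P_t(q)=\phi_t(q)^\top w_t$. After aiming at a sale probability $q_t$ and observing $y_t$, update
$$A_t=A_{t-1}+M_t,\qquad\tilde w_{t+1}=w_t+\eta(y_t-q_t)A_t^{-1}\phi_t(q_t).\tag{5}$$
Here $M_t\succeq\phi_t(q_t)\phi_t(q_t)^\top$, and $\eta$ is a large constant.

### 4.1 Pricing with an Arbitrary Class

Fix $\varepsilon\in(0,\ell]$ and a minimal $\varepsilon$-cover $s_1,\dots,s_n\in\mathcal S$. Let $K=\lceil1/\varepsilon\rceil$. Let $B_0,\dots,B_K$ be the piecewise linear hat functions of the uniform grid on $Q$. Use
$$\phi_t(q)=(x_t,1,B_0(q),\dots,B_K(q)),\qquad M_t=\phi_t(q_t)\phi_t(q_t)^\top,$$
and take equality in (4). Let $\lambda$ be a small constant.

> **Algorithm 1: Market-Clearing Pricing (MCP).** Let $\pi_1$ be uniform on $\{1,\dots,n\}$. In round $t$:
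> 1. Clear $\hat P_t$ against $\hat s_t=\sum_i\pi_t(i)s_i$ to obtain $(q_t,p_t,\kappa_t)$.
> 2. Draw a uniform sign $\xi_t$, post $v_t=p_t+\varepsilon\xi_t$, and observe $y_t$.
> 3. Apply (5).
> 4. With $G_t=\xi_tv_ty_t/\varepsilon+L\kappa_t$, set
> $$\pi_{t+1}(i)=\pi_t(i)\big[1+\lambda\varepsilon^2G_t\,(s_i(q_t)-\hat s_t(q_t))\big].$$

Prices lie in $[0,2L]$, and $|G_t|\le C/\varepsilon$. For small $\lambda$ the bracket lies in $[1/2,3/2]$. Its average under $\pi_t$ is one, so $\pi_{t+1}$ is a probability vector.

### 4.2 Pricing with a Finite Class

Let $\mathcal S=\{s_1,\dots,s_n\}$, and use
$$\phi_t(q)=(x_t,1,\Psi_{s_1}(q),\dots,\Psi_{s_n}(q)).$$
Let $\mathcal K_t$ consist of the vectors that satisfy the inequalities in (4) and whose last $n$ coordinates form a probability vector. Then $\hat P_t$ is $L$-Lipschitz.

Divide $Q$ into $\lceil L/\ell\rceil$ closed cells of equal length. For a cell $J$, let $|\psi|_J$ be the standard deviation of $\psi(q)$ when $q$ is uniform on $J$. Let $\Gamma$ be the smallest positive number among $1$ and all the values $|\Psi_{s_i}-\Psi_{s_j}|_J$. A cell is *complete* once it has been explored $n_0$ times, where $n_0$ is set in Section 5.2.

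> **Algorithm 2: Market-Clearing Pricing with Identification (MCPI).** In round $t$:
> 1. Choose $\hat s_t\in\mathcal S$ minimizing $\max_{J\text{ complete}}|\Psi_{\hat s_t}-\hat P_t|_J$. If no cell is complete, choose any candidate.
> 2. Clear $\hat P_t$ against $\hat s_t$ to obtain $q$.
> 3. If $q$ lies in a complete cell, let $\mu_t$ be the point mass at $q$. Otherwise *explore* a cell containing $q$: let $\mu_t$ be uniform on that cell.
> 4. Draw $q_t\sim\mu_t$ and post $v_t=\hat P_t(q_t)$.
> 5. Apply (5) with $M_t=\phi_t(q_t)\phi_t(q_t)^\top+\int\phi_t\phi_t^\top\,d\mu_t$.

Exploration moves the price by at most $\ell$, so prices again lie in $[0,2L]$.

**Computational Efficiency.** Apart from one-dimensional integration and root finding, a round takes time polynomial in $d$, $n$ and $1/\varepsilon$. This is polynomial for finite classes and for Lipschitz families with a fixed number of parameters. For Hölder classes the cover is exponentially large.

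## 5 Regret Analysis

### 5.1 Additive Regret of MCP

**Theorem 2 (Upper bound for every class).** MCP has expected regret at most
$$C\Big(d\log\frac{2T}d+T\varepsilon^2+\frac{1+H(\varepsilon)}{\varepsilon^2}\Big).$$
Consequently $R_T(d,\mathcal S)\le C\big(d\log(2T/d)+V_T(\mathcal S)\big)$.

Define the demand error $e_t=p_t-P_t(q_t)$ and the supply error $\Delta_t=\hat s_t(q_t)-s(q_t)$. The proof follows the chain
$$\text{Regret}\ \le\ C\,\mathbb E\sum_t(e_t^2+\Delta_t^2+\varepsilon^2)\ \le\ C\Big(\mathbb E\sum_te_t^2+T\varepsilon^2+\frac{H(\varepsilon)}{\varepsilon^2}\Big).\tag{6}$$
The demand error is never divided by $\varepsilon^2$, which is why no $\sqrt{dT}$ term appears.

**Lemma 3 (Clearing).** Let $(q,p,\kappa)$ be the output of the clearing step. Put $e=p-P_t(q)$ and $\Delta=\hat s(q)-s(q)$. Then
$$|p-v_t^*|+|g_t'(p)|+|\kappa|\le C(|e|+|\Delta|),\qquad(g_t'(p)+L\kappa)\Delta\le-c\Delta^2+Ce^2.$$

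*Proof.* Note that $\Delta+\kappa=P_t(q)-s(q)+e$. If $\kappa<0$, then $q=a$, and Lemma 1(b) gives $\Delta+\kappa\ge-|e|$. If $\kappa>0$, then $q=b$ and $\Delta+\kappa\le|e|$. In all cases, therefore,
$$|\Delta+\kappa|\le|\Delta|+|e|,\qquad\kappa\Delta\le|\kappa||e|-\kappa^2\le e^2/4.$$
The first inequality bounds $|\kappa|$ and $|P_t(q)-s(q)|$. Lemma 1(b) then bounds $|p-v_t^*|$, and $|g_t'(p)|\le C|p-v_t^*|$.

Put $r=q/s(q)\in[1/L,L]$. Lemma 1(c) gives $g_t'(p)=-r(\Delta+\kappa)+O(|e|)$. Hence
$$(g_t'(p)+L\kappa)\Delta\le-r\Delta^2+(L-r)\kappa\Delta+C|e||\Delta|\le-c\Delta^2+Ce^2.\qquad\square$$

**Lemma 4 (Newton potential).** Suppose $w^*\in\mathcal K_t$ for all $t$. Put $\bar w_t=w_t-w^*$ and
$$X_t=\bar w_t^\top M_t\bar w_t+2\eta(y_t-q_t)\phi_t(q_t)^\top\bar w_t.$$
Then, with $w_{T+1}=\tilde w_{T+1}$,
$$\|\bar w_{t+1}\|_{A_t}^2\le\|w^*\|_2^2+\eta^2\log\det A_t+\sum_{i\le t}X_i.$$

*Proof.* Projection does not increase the distance to $w^*$. Expanding (5) thus gives
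$$\|\bar w_{t+1}\|_{A_t}^2\le\|\bar w_t\|_{A_{t-1}}^2+X_t+\eta^2\operatorname{tr}(A_t^{-1}M_t).$$
By concavity of $\log\det$, the trace is at most $\log\det A_t-\log\det A_{t-1}$. Sum over rounds. $\square$

**Lemma 5 (Demand error).** MCP satisfies $\mathbb E\sum_te_t^2\le C(d\log(2T/d)+T\varepsilon^2+\varepsilon^{-2})$.

*Proof.* Let $w^*$ consist of $\theta^*$, $m$, and the values of $\Psi_s$ on the grid. By (2), $\phi_t(q)^\top w^*$ is within $L\varepsilon$ of $P_t(q)$, and the two agree at $a$ and $b$. Hence $w^*\in\mathcal K_t$, and $\|w^*\|_2^2\le C(d+K)$.

We have $\phi_t(q_t)^\top\bar w_t=e_t+O(\varepsilon)$ and $\mathbb E_ty_t=D_t(p_t)+O(\varepsilon)$. Also $|D_t(p_t)-q_t|\le L|e_t|$. For a large enough constant $\eta$, Lemma 1(d) gives
$$\mathbb E_tX_t\le(2-2\eta c)e_t^2+C\eta(\varepsilon|e_t|+\varepsilon^2)\le-e_t^2+C'\varepsilon^2.$$

Since $\|\phi_t\|_2^2\le3$, the AM–GM inequality yields
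$$\log\det A_T\le d\log(1+3T/d)+(K+2)\log(1+3T).$$
The last term is at most $C(\varepsilon^{-2}+\log^2(2T))\le C'(\varepsilon^{-2}+T\varepsilon^2)$, because $2\sqrt T\le\varepsilon^{-2}+T\varepsilon^2$. Now take expectations in Lemma 4. $\square$

**Lemma 6 (Supply error).** MCP satisfies $\mathbb E\sum_t\Delta_t^2\le C(H(\varepsilon)/\varepsilon^2+T\varepsilon^2+\mathbb E\sum_te_t^2)$.

*Proof.* Choose $i$ with $\|s_i-s\|\le\varepsilon$. Put $\Delta_t'=\hat s_t(q_t)-s_i(q_t)=\Delta_t+O(\varepsilon)$. We have $\pi_{T+1}(i)\le1$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Together with $|G_t|\le C/\varepsilon$, these give
$$-\sum_tG_t\Delta_t'\le\frac{H(\varepsilon)}{\lambda\varepsilon^2}+C\lambda\sum_t(\Delta_t')^2.\tag{7}$$
On the other hand,
$$\mathbb E_tG_t=\frac{g_t(p_t+\varepsilon)-g_t(p_t-\varepsilon)}{2\varepsilon}+L\kappa_t=g_t'(p_t)+L\kappa_t+O(\varepsilon).$$
The two inequalities of Lemma 3 therefore give
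$$-\mathbb E_t[G_t\Delta_t']\ge c\Delta_t^2-C(e_t^2+\varepsilon^2).$$
Take expectations in (7). For small $\lambda$, the terms in $\Delta_t^2$ on the right are absorbed on the left. $\square$

*Proof of Theorem 2.* Lemmas 1(c) and 3 give the first inequality of (6), and Lemma 6 gives the second. Apply Lemma 5. For $\varepsilon>\ell$, the stated bound on $R_T$ follows from $R_T\le LT$. $\square$

### 5.2 $O(d\log T)$ Regret of MCPI

**Theorem 7 (Finite classes).** If $|\mathcal S|=n$, then MCPI has expected regret at most $C(d+n)\log(2T)/\Gamma^2$.

The candidates may cross, or coincide on whole intervals. The algorithm identifies the curve only on the cells that it needs.

*Proof.* Let $w^*$ consist of $\theta^*$, $m$, and the unit vector of the true curve. Then $w^*\in\mathcal K_t$, and
$$e_t(q):=\hat P_t(q)-P_t(q)=\phi_t(q)^\top\bar w_t.$$
This error is at most $4L$ in absolute value on the support of $\mu_t$. Put $E_t=\int e_t^2\,d\mu_t$. Then
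$$X_t=e_t(q_t)^2+E_t+2\eta(y_t-q_t)e_t(q_t).$$
For large $\eta$, Lemma 1(d) gives $\mathbb E_tX_t\le-E_t$. We also have $|X_t|\le C$ and $\mathbb E_tX_t^2\le CE_t$. Thus $\mathbb E_t\exp(cX_t)\le1$ for a small constant $c$.

By Ville's inequality, with probability at least $1-1/T$ all partial sums of $X_t$ are at most $C\log T$. Moreover $\operatorname{tr}M_t\le Cn$, so $\log\det A_T\le C(d+n)\log(2T)$. Set $\Lambda=C(d+n)\log(2T)$ with $C$ large. Lemma 4 yields
$$\mathbb E\sum_tE_t\le\Lambda,\qquad\Pr\big(\|\bar w_t\|_{A_{t-1}}^2\le\Lambda\text{ for all }t\big)\ge1-1/T.\tag{8}$$

Take $n_0=\lfloor4\Lambda/\Gamma^2\rfloor+1$, and work on the event in (8). Let $J$ be complete at time $t$, and let $i<t$ be a round that explored $J$. The functions $\phi_i(\cdot)^\top\bar w_t$ and $\hat P_t-\Psi_s$ differ by a constant. Hence
$$\bar w_t^\top M_i\bar w_t\ge|\hat P_t-\Psi_s|_J^2.$$
Summing over the $n_0$ such rounds gives $|\hat P_t-\Psi_s|_J<\Gamma/2$.

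By the choice of $\hat s_t$, it follows that $|\Psi_{\hat s_t}-\Psi_s|_J<\Gamma$ on every complete cell. This quantity must then be zero. Differentiating shows that $\hat s_t=s$ on every complete cell.

A round without exploration therefore has zero supply error. By Lemmas 1(c) and 3, it costs at most $CE_t$. There are at most $Cn_0$ exploration rounds, and each costs at most $L$. The failure event contributes at most $L$ in expectation. $\square$

### 5.3 Lower Bounds for Every Class

**Theorem 8.**

(a) If $\mathcal S$ contains a nonconstant curve $s$, then $R_T(d,\mathcal S)\ge c_s\,d\log(2T/d)$ for some $c_s>0$.

(b) Let $\varepsilon\le c$, and let $k$ be an integer with $1\le k\le\min\{d,\lceil c\,h(\varepsilon)/\log(1/\varepsilon)\rceil\}$. Then
$$R_T(d,\mathcal S)\ge c\min\{T\varepsilon^2,\ k/\varepsilon^2\}.$$

Part (a) is a van Trees argument, given in Appendix A.5. For part (b), we translate the candidate demand curves so that they pass through a common point. Prices near that point are nearly optimal for all candidates, but reveal little about which one is true.

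An *anchor* is a pair $(p,q)\in[0,2L]\times Q$. Given a law $F_s$ with supply curve $s$ and $F_s^{-1}(1-a)=0$, define
$$u_s(p,q)=p-\Psi_s(q)\in[0,3L],\qquad D_s^{p,q}(v)=1-F_s(v-u_s(p,q)).$$
Then $D_s^{p,q}(p)=q$. Let $v_s(p,q)$ be the optimal price for this demand. The anchor is *valid* for $s$ if that price has sale probability in $Q$.

**Lemma 9 (Hard laws).** Regular laws $F_s$ can be chosen so that optimal prices are unique and the following hold.

(i) At a valid anchor, posting $v$ loses at least $c\min\{|v-v_s(p,q)|,1\}^2$.

(ii) For all $s,\tilde s$, all anchors and all $v$,
$$\Big|\arcsin\sqrt{D_s^{p,q}(v)}-\arcsin\sqrt{D_{\tilde s}^{p,q}(v)}\Big|\le C\|s-\tilde s\|\min\{|v-p|,1\}.$$

(iii) An anchor is valid if $0\le p-s(q)\le c$ and $q\le b-\frac{b-a}4$. It is also valid if $0\le s(q)-p\le c$ and $q\ge a+\frac{b-a}4$.

(iv) At a valid anchor, $p-v_s(p,q)$ lies between $(p-s(q))/C_0$ and $L(p-s(q))$, for a constant $C_0$.

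A *$(\gamma,\varepsilon)$-tree of depth $k$* is a family $(s_z)_{z\in\{\pm1\}^k}$ in $\mathcal S$ of diameter at most $\varepsilon/\gamma$, together with an anchor $(p,q)$ and a threshold $\tau$ for each prefix $z_{<j}$. For every $z$ extending that prefix, the anchor must be valid for $s_z$, and
$$|v_{s_z}(p,q)-p|\le\varepsilon/\gamma,\qquad z_j\big(v_{s_z}(p,q)-\tau\big)\ge\gamma\varepsilon.$$

**Lemma 10 (Trees force regret).** Suppose $\mathcal S$ contains a $(\gamma,\varepsilon)$-tree of depth $k\le d$, with $\varepsilon\le c_\gamma$. Then $R_T(d,\mathcal S)\ge c_\gamma\min\{T\varepsilon^2,k/\varepsilon^2\}$. If the shifts $u_{s_z}(p,q)$ depend only on the level $j$, then $k\le T$ suffices, in any dimension.

**Lemma 11 (Packings contain trees).** There is a constant $\gamma$ such that, for $\varepsilon\le c$, every class contains a $(\gamma,\varepsilon)$-tree of each depth up to $\lceil c\,h(\varepsilon)/\log(1/\varepsilon)\rceil$.

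These lemmas are proved in Appendices A.2–A.4. The last two give Theorem 8(b).

### 5.4 The Classification

Define the entropy exponent
$$\rho=\limsup_{\varepsilon\to0}\frac{\log(1+H(\varepsilon))}{\log(1/\varepsilon)}.$$
By (3), $\rho\in[0,1]$.

**Theorem 12 (Classification).** Let $\mathcal S$ be any class.

1. If $\mathcal S$ is finite, then $R_T(d,\mathcal S)\le C_{\mathcal S}\,d\log(2T)$. This order is exact for $T\ge d^2$ whenever some curve in $\mathcal S$ is nonconstant.
2. If $\mathcal S$ is infinite, then $\limsup_TR_T(d,\mathcal S)/\sqrt T\ge c_*$ for every fixed $d$. The constant $c_*>0$ does not depend on $\mathcal S$ or $d$.
3. If $\mathcal S$ is infinite and $T^{\rho/(4+\rho)}\le d_T\le\sqrt T$ for large $T$, then
$$\limsup_{T\to\infty}\frac{\log R_T(d_T,\mathcal S)}{\log T}=\frac{2+\rho}{4+\rho}.$$
4. If $\mathcal S$ is convex and has more than one element, then $R_T(d,\mathcal S)\ge cV_T/\log T$ for all large $T$ and all $d\ge V_T^2/T$.

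The dimensions required in parts 3 and 4 are $O(T^{1/5})$. For a convex class containing a nonconstant curve, part 4 and Theorem 8(a) match Theorem 2 within a factor of order $\log T$.

*Proof.* Part 1 combines Theorems 7 and 8(a).

For part 2, $\mathcal S$ is infinite and totally bounded. It therefore contains pairs at arbitrarily small positive distances $\varepsilon$. For each such distance, $h(\varepsilon)\ge\log2$. Apply Theorem 8(b) with $k=1$ and $T=\lceil\varepsilon^{-4}\rceil$.

For part 3, the upper bound is Theorem 2 with $\varepsilon=T^{-1/(4+\rho)}$. If $\rho=0$, the argument for part 2 gives the lower bound. Otherwise fix $0<r<r'<\rho$. If $h(\varepsilon)\le\varepsilon^{-r'}$ held for all small $\varepsilon$, summing (1) over dyadic scales would give $\rho\le r'$. So $h(\varepsilon)>\varepsilon^{-r'}$ for arbitrarily small $\varepsilon$. For these values take
$$k=\lfloor\varepsilon^{-r}\rfloor,\qquad T=\lceil\varepsilon^{-4-r}\rceil.$$
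Then $k\le d_T$, and Theorem 8(b) gives $R_T\ge cT^{(2+r)/(4+r)}$. Let $r\uparrow\rho$.

For part 4, contracting a packing toward the center of its ball shows that $h$ is nonincreasing. Convexity also gives $h(\varepsilon)\ge\log2$ for small $\varepsilon$. Since $H(L)=0$, inequality (1) yields
$$1+H(\varepsilon)\le Ch(\varepsilon)\log(1/\varepsilon)$$
for small $\varepsilon$.

Put $\varepsilon_1^2=V_T/(2T)$. The definition of $V_T$ gives $1+H(\varepsilon_1)\ge V_T^2/(4T)$. By (3), $\log(1/\varepsilon_1)$ is of order $\log T$. For $\varepsilon=\varepsilon_1/\sqrt{\log T}$, we obtain
$$h(\varepsilon)\ge h(\varepsilon_1)\ge\frac{cV_T^2}{T\log T}.$$
Apply Theorem 8(b) with $k=\lceil c'V_T^2/(T\log^2T)\rceil$ for a small constant $c'$. Both terms in the minimum are at least a constant times $V_T/\log T$. $\square$

The gap also limits guarantees whose constants may depend on the curve. For a policy that does not know $T$, let $\mathrm{Reg}_T(s)$ be its worst expected regret over markets with supply curve $s$.

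**Theorem 13 (Countably many exceptions).** Fix $d$. For every policy, all but countably many curves $s$ satisfy
$$\limsup_T\mathrm{Reg}_T(s)/\sqrt T\ge c_*/2.$$
Conversely, let $\mathcal S$ be countable and let $0<\omega(T)\uparrow\infty$. Then one policy satisfies $\mathrm{Reg}_T(s)\le C_s+\omega(T)\,d\log T$ for all $s\in\mathcal S$ and all $T$, where $C_s$ does not depend on $T$.

*Proof.* For each $n$, the set of curves with $\mathrm{Reg}_T(s)\le\frac{c_*}2\sqrt T$ for all $T\ge n$ is finite, by Theorem 12(2). The union over $n$ is countable.

For the converse, enumerate $\mathcal S$. Let $C_jd\log T$ bound the regret of MCPI on the first $j$ curves, for $T\ge2$. Use epochs of lengths $T_i=2^{2^i}$. In epoch $i$, restart MCPI with the largest $j\le i$ such that $C_j\le\omega(T_{i-1})/4$, or with $j=1$ if there is none.

After finitely many epochs, such a $j$ exists and the list contains $s$. The earlier epochs cost a constant $C_s$. If round $T$ lies in a later epoch $i$, then $T\ge T_{i-1}$ and $\sum_{i'\le i}\log T_{i'}\le4\log T$. Summing the bounds for the epochs finishes the proof. $\square$

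**Corollary 14 (Smooth noise).** Let $\beta\ge2$. Suppose $\mathcal S$ is bounded in $C^{\beta-1}(Q)$ and contains a ball of that space. Then, for all $d\le T$ and with constants depending on $\mathcal S$,
$$R_T(d,\mathcal S)=\Theta\Big(d\log\frac{2T}d+T^{\frac{2\beta-1}{4\beta-3}}\Big).$$

The proof is in Appendix A.6. The upper bound needs only boundedness, so it covers all regular laws whose CDFs have bounded $\beta$-Hölder norm.

## 6 Discussion

**Nonlinear Valuations.** Linearity was used only to bound the demand error. The additive form therefore survives when $x^\top\theta^*$ is replaced by $u^*(x)$, for $u^*$ in a known class $\mathcal U$.

**Theorem 15.** Suppose the functions in $\mathcal U$ are bounded by $3L$ and have sup-norm entropy $H_{\mathcal U}$. Assume regular noise, with optimal sale probabilities in $Q$. Then some policy has expected regret at most
$$C\Big(\inf_{\delta>0}\{T\delta^2+H_{\mathcal U}(\delta)\}+V_T(\mathcal S)\Big).$$

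The proof is in Appendix A.7. For $\alpha$-Hölder valuations on $[0,1]^d$ with $d$ fixed, the first term is of order $T^{d/(d+2\alpha)}$. This is the cumulative error rate of regression with fully observed responses. The corresponding term in Fan et al. (2026) is $T^{(d+2\alpha)/(d+4\alpha)}$, and it requires a density condition on the features.

**Scope of the Bounds.** The upper bounds need no knowledge of the noise outside $Q$. The lower bounds use the freedom to choose that part of the law. They also apply to fully specified laws that satisfy Lemma 9, but we do not claim them when known tails reveal the curve on $Q$. For a general class with $\rho>0$, the exact exponent in fixed dimension remains open. All constants depend on $Q$ and $L$, so the results do not address vanishing noise.

## 7 Conclusion

For regular noise, the regret of feature-based pricing splits into a regression cost for the valuations and an entropy cost for the supply curve. The second cost is logarithmic exactly when the seller can narrow the curve down to a finite list. The jump from $\log T$ to $\sqrt T$ that Xu and Wang (2021) found for Gaussian noise occurs for every infinite class.

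# Appendix

## A Proofs

### A.1 Proof of Lemma 1

(a) Since $f(\omega+z)\ge f(\omega)-L|z|$, there is mass at least $f(\omega)^2/(2L)$ on each side of $\omega$. This gives the first inequality, and hence $f\le\sqrt L\le L$. The remaining claims follow from $q/s(q)=f(F^{-1}(1-q))\in[1/L,L]$ and the Lipschitz continuity of $f$.

(b) The maximizer is positive, because its sale probability is positive and $D_t$ is continuous. The first-order condition gives $v_t^*=s(D_t(v_t^*))\in[\ell,L]$.

The quantity $P_t(q)-s(q)$ equals $x_t^\top\theta^*$ plus the virtual valuation at $F^{-1}(1-q)$. As a function of the price $P_t(q)$, it has slope in $[1/L,C]$ and vanishes at $v_t^*$. This proves the comparison and the two endpoint inequalities. Finally, $|P_t'|\le L$ gives $|P_t|\le2L$, and $m=P_t(a)-x_t^\top\theta^*$.

(c) Use $g_t'(v)=D_t(v)-vf(v-x_t^\top\theta^*)$, together with $g_t'(v_t^*)=0$ and $g_t(v_t^*)\le L$.

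(d) The density of the valuation is at least $1/(2L)$ within distance $1/(2L^2)$ of $P_t(q)$. Also $D_t$ is nonincreasing and $|v-P_t(q)|\le4L$. $\square$

### A.2 Proof of Lemma 9

Extend $s$ to $(0,1)$ by
$$s(q)=s(a)\sqrt{q/a}\quad(q<a),\qquad s(q)=s(b)\,\frac qb\sqrt{\frac{1-b}{1-q}}\quad(q>b).$$
Define $F_s^{-1}(1-q)=\Psi_s(q)$ on $[0,1]$. The support has length at most $5L$, and the density at sale probability $q$ is $q/s(q)$.

On the part corresponding to $Q$, this law is a translate of a regular law with curve $s$. On each tail the density falls linearly to zero. The absolute slopes are
$$\frac{(a/s(a))^2}{2a}\qquad\text{and}\qquad\frac{(b/s(b))^2}{2(1-b)}.$$
Both are at most $L$ by Lemma 1(a), so $F_s$ is regular.

The extension of $s$ is increasing on both tails. Hence the virtual valuation has slope at least $1/L$ on the whole support. For an anchored demand, it runs from $-\infty$ to a positive value. On the support, the derivative of the revenue is minus the density times the virtual valuation. The revenue is therefore unimodal, with a unique maximizer at the zero of the virtual valuation.

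(i) Within distance $1/(2L^2)$ of the optimum, the density is at least $1/(2L)$. There the derivative of the revenue has magnitude at least $|v-v_s(p,q)|/(2L^2)$. Integrate, and use unimodality for more distant prices.

(ii) Let $D,\tilde D$ be the two anchored demands and $P,\tilde P$ their inverses. The extensions satisfy $|\tilde s/s-1|\le\|s-\tilde s\|/\ell$ on $(0,1)$. Since $P(z)-p=-\int_q^zs(r)/r\,dr$, it follows that
$$|\tilde P(z)-P(z)|\le\|s-\tilde s\|\,|P(z)-p|/\ell.$$
By Lemma 1(a), the function $\arcsin\sqrt{\tilde D}$ is $\sqrt L$-Lipschitz. If $v=P(z)$ lies in the first support, then $D(v)=z=\tilde D(\tilde P(z))$ and $|v-p|\le5L$, which gives (ii). The same argument applies if $v$ lies in the second support. Otherwise the two demands are both $0$ or both $1$, because both supports contain $p$.

(iii) The function $P(z)-s(z)$ equals $p-s(q)$ at $z=q$. It decreases at rate at least $1/L^2$ on $Q$. If $c\le(b-a)/(4L^2)$, then in either case it reaches zero inside $Q$.

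(iv) This is Lemma 1(b). $\square$

### A.3 Proof of Lemma 10

Constants in this proof may depend on $\gamma$.

*A bound for one observation.* Suppose a Bernoulli variable has a random parameter $\sin^2\vartheta$, where $\vartheta$ lies in a subinterval of $[0,\pi/2]$ of length $\delta$. We claim that it carries at most $C\delta^2$ mutual information about $\vartheta$. This is trivial if $\delta=0$ or $\delta>\pi/4$. Otherwise, choose $\vartheta_0\in[\delta,\pi/2-\delta]$ within $2\delta$ of every possible $\vartheta$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\sin^2\vartheta\,\|\,\sin^2\vartheta_0)\le\frac{4\sin^2(\vartheta-\vartheta_0)\sin^2(\vartheta+\vartheta_0)}{\sin^2(2\vartheta_0)}\le C\delta^2.$$
Mutual information is at most the average divergence to any fixed law, which proves the claim.

*The market.* Let $T'=\min\{T,\lfloor c_1k/\varepsilon^4\rfloor\}$ for a small constant $c_1$. For small $\varepsilon$ we have $T'\ge k$. Split the first $T'$ rounds into $k$ blocks, each of length at least $T'/(2k)$.

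Draw $Z$ uniformly from $\{\pm1\}^k$, and use the noise $F_{s_Z}$. In block $j$, show the $j$-th unit vector. Set $\theta_j^*=u_{s_Z}(p_j,q_j)$, where $(p_j,q_j)$ is the anchor of $Z_{<j}$. Set the unused coordinates to zero, and repeat the last feature after round $T'$. Validity of the anchors gives Assumption 2.

If the shifts $u_j$ depend only on $j$, use one coordinate instead, with parameter $3L$ and feature $u_j/(3L)$. In both constructions the features do not depend on $Z$.

*The information identity.* Let $\mathcal H_j$ consist of the seller's random seed and her observations through block $j$. The chain rule expands $I(Z;\mathcal H_j\mid Z_{<j})$ in two ways:
$$I(Z;\mathcal H_{j-1}\mid Z_{<j})+I(Z;\mathcal H_j\mid\mathcal H_{j-1},Z_{<j})=I(Z_j;\mathcal H_j\mid Z_{<j})+I(Z;\mathcal H_j\mid Z_{\le j}).$$
Write $I_j=I(Z_j;\mathcal H_j\mid Z_{<j})$. When we sum over $j$, the first and last terms cancel, so
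$$\sum_jI_j=\sum_jI(Z;\mathcal H_j\mid\mathcal H_{j-1},Z_{<j}).$$

*Information costs regret.* Let $R$ be the expected regret in the first $T'$ rounds, averaged over $Z$. Consider a round $t$ of block $j$. Given the seed, the past and $Z_{<j}$, both the price and the anchor are fixed. By Lemma 9(ii) and the bound for one observation, this round contributes at most
$$C\varepsilon^2\,\mathbb E\min\{|v_t-p_j|,1\}^2.$$
Since $|p_j-v_t^*|\le\varepsilon/\gamma$, Lemma 9(i) gives
$$\sum_jI_j\le C\varepsilon^2(R+T'\varepsilon^2).$$

If $R\ge T'\varepsilon^2$, we are done. Otherwise, a small enough $c_1$ gives $\sum_jI_j\le k/16$. At least half of the blocks then have $I_j\le1/8$.

In such a block, Pinsker's inequality shows that any guess of $Z_j$ from $(\mathcal H_j,Z_{<j})$ errs with probability at least $1/2-\sqrt{I_j/2}\ge1/4$. Apply this to the sign of $v_t-\tau$, where $\tau$ is the threshold of $Z_{<j}$. An error implies $|v_t-v_t^*|\ge\gamma\varepsilon$, which costs at least $c\varepsilon^2$. Hence $R\ge cT'\varepsilon^2$. $\square$

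### A.4 Proof of Lemma 11

Take a packing that attains $h(\varepsilon)$, inside a ball with center $s_0$. By Lemma 1(a), there is a grid of $O(1/\varepsilon)$ points of $Q$ such that any two curves of the packing differ by at least $\varepsilon/4$ at some grid point.

A *test* is an anchor $(p,q)$ in which $q$ is a grid point and $p$ is a multiple of $\varepsilon/(8LC_0)$ within $2\varepsilon$ of $s_0(q)$. There are $M=O(1/\varepsilon)$ tests. The threshold of a test is
$$\tau=p-\frac{3\varepsilon}{16C_0}\ \text{ if }q\le\frac{a+b}2,\qquad\tau=p+\frac{3\varepsilon}{16C_0}\ \text{ otherwise}.$$
Its two *sides* consist of the curves for which the anchor is valid and $\pm(v_s(p,q)-\tau)\ge\varepsilon/(16C_0)$.

Every pair in the packing lies on opposite sides of some test. To see this, suppose $s(q)-\tilde s(q)\ge\varepsilon/4$ at a grid point $q\le(a+b)/2$. Round $s(q)$ up to a test price $p$. By Lemma 9(iii) and (iv), the anchor is valid for both curves, and
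$$p-v_s(p,q)\le\frac{\varepsilon}{8C_0},\qquad p-v_{\tilde s}(p,q)\ge\frac{\varepsilon}{4C_0}.$$
If $q>(a+b)/2$, round $\tilde s(q)$ down instead.

Now take any $n\ge2$ curves of the packing. Some test separates at least $n(n-1)/(2M)$ of their pairs. Each side contains at most $n$ of the curves, so each contains at least $(n-1)/(2M)\ge n/(4M)$ of them.

Recurse on the two sides. A node at depth $j$ holds at least $e^{h(\varepsilon)}/(4M)^j$ curves, and it can be split whenever this number exceeds one. The recursion thus reaches depth $\lceil h(\varepsilon)/\log(4M)\rceil$. Stop at any depth up to this one, and choose one curve at each leaf.

The resulting family has diameter at most $2\varepsilon$. By Lemma 9(iv), $|v_s(p,q)-p|\le3L\varepsilon$ at every valid test. So the family is a $(\gamma,\varepsilon)$-tree for a constant $\gamma$. $\square$

### A.5 Proof of Theorem 8(a)

Use the noise $F_s$. The map $q\mapsto s(q)-\Psi_s(q)$ is bi-Lipschitz from $Q$ onto an interval $U\subseteq[0,2L]$. Write $q(u)$ for its inverse. When $x^\top\theta^*=u\in U$, the optimal price is $J(u)=s(q(u))$, and its sale probability lies in $Q$.

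The function $J$ is Lipschitz and nonconstant. Hence there is a smooth density $\nu$, supported in the interior of $U$, with finite Fisher information $\mathcal I(\nu)$ and $\int J'\nu\ne0$. Draw the coordinates of $\theta^*$ independently from $\nu$, and cycle the features through the unit vectors.

Condition on the seller's seed and on all coordinates except the $j$-th. Each visit to coordinate $j$ adds Fisher information at most $f^2/(F(1-F))\le4L$ about $\theta_j^*$. Other rounds add none. The van Trees inequality (Gill and Levit, 1995) shows that any estimate $\hat J$ formed after $n$ visits satisfies
$$\mathbb E\big(\hat J-J(\theta_j^*)\big)^2\ge\frac{(\int J'\nu)^2}{4Ln+\mathcal I(\nu)}.$$
Apply this to the next price, clipped to $[0,L]$. By Lemma 9(i), visit $n+1$ costs at least $c_s/(n+1)$. Sum over $\lfloor T/d\rfloor$ visits and $d$ coordinates. $\square$

### A.6 Proof of Corollary 14

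Put $\alpha=\beta-1$. Constants here may depend on $\mathcal S$. The upper bound is Theorem 2 with $H(\varepsilon)\le C\varepsilon^{-1/\alpha}$. Theorem 8(a) gives the first term of the lower bound.

For the second term, let $s_0$ be the center of a ball contained in $\mathcal S$. Let $\chi$ be smooth, even and supported in $[-1,1]$, with $\chi(0)=1$ and $\int\chi=0$. Set $k=\lceil T^{1/(4\alpha+1)}\rceil$ and $\varepsilon=ck^{-\alpha}$. Divide the middle half of $Q$ into $k$ equal intervals with midpoints $q_1,\dots,q_k$, and define
$$s_z(q)=s_0(q)+\varepsilon q\sum_{j=1}^kz_j\,\chi\Big(\frac{4k(q-q_j)}{b-a}\Big).$$
For small $c$, all these curves lie in $\mathcal S$.

At level $j$, use the anchor $(s_0(q_j),q_j)$ and the threshold $s_0(q_j)$. By Lemma 9(iii) and (iv), this is a $(\gamma,\varepsilon)$-tree for a constant $\gamma$. Each half of $\chi$ integrates to zero, so $\Psi_{s_z}(q_j)=\Psi_{s_0}(q_j)$. The shifts therefore depend only on $j$. In every dimension, Lemma 10 gives
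$$R_T\ge c\min\{T\varepsilon^2,k/\varepsilon^2\}\ge c'\,T^{(2\alpha+1)/(4\alpha+1)}.\qquad\square$$

### A.7 Proof of Theorem 15

We replace the Newton learner in MCP. An expert is a triple $(u,m',s_i)$. Here $u$ belongs to a minimal $\delta$-cover of $\mathcal U$, $m'$ belongs to an $\varepsilon$-grid of $[-5L,5L]$, and $s_i$ belongs to the cover of $\mathcal S$. The expert predicts the curve
$$q\mapsto\operatorname{clip}_{[\ell,\,L-\Psi_{s_i}(b)]}\big(u(x_t)+m'\big)+\Psi_{s_i}(q).$$
All these curves are bounded by $2L$ and meet the endpoint conditions of the clearing step. We have $|m|\le5L$ and $P_t(a)\in[\ell,L-\Psi_s(b)]$. Hence one fixed expert is within $C(\delta+\varepsilon)$ of $P_t$ in every round.

Let $\hat P_t$ be the weighted mean of the experts. Update their weights as in step 4 of MCP, with $\lambda(y_t-q_t)$ in place of $\lambda\varepsilon^2G_t$. Let $e_t'=e_t+O(\delta+\varepsilon)$ be $p_t$ minus the good expert's prediction at $q_t$. The argument for (7) gives
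$$\sum_t(q_t-y_t)e_t'\le\frac{H_{\mathcal U}(\delta)+H(\varepsilon)+\log(C/\varepsilon)}\lambda+\lambda\sum_t(e_t')^2.$$
By Lemma 1(d), $\mathbb E_t[(q_t-y_t)e_t']\ge ce_t^2-C(\delta^2+\varepsilon^2)$. For small $\lambda$, it follows that
$$\mathbb E\sum_te_t^2\le C\big(H_{\mathcal U}(\delta)+H(\varepsilon)+\log(C/\varepsilon)+T\delta^2+T\varepsilon^2\big).$$
Lemmas 3 and 6 do not depend on how $\hat P_t$ is produced, so (6) still holds. Substitute the last bound into (6), and optimize over $\delta$ and $\varepsilon$. $\square$
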